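# The detection boundary for treatment effects on covariate-adjusted expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment that helps mainly the patients with the worst outcomes is naturally assessed through the covariate-adjusted expected shortfall. We determine how small such an effect can be and still be detected in a randomized trial with $n$ subjects and $d$ covariates, when the conditional quantile is known only to have Hölder smoothness $s$. The minimax detection boundary is found up to logarithmic factors for every $s$ and $d$, for both bounded and Lipschitz outcome densities. Existing guarantees for plug-in tests reach the order $n^{-1/2}$ only when $s\ge d/2$. For bounded densities, we show that the true threshold is $d/4$ when $d\le 9$, $d(d-1)/(2d+14)$ when $9\le d\le17$, and $d/3$ when $d\ge17$. For Lipschitz densities it is $d/4$. The boundary is attained by a multiscale test that holds its level in finite samples and adapts to the quantile level and the smoothness.

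## 1. Introduction

We study the number of subjects needed to reject the hypothesis of no treatment effect when the treatment acts on the upper tail of the outcome. He, Hsu and Hu (2010) raised this question for rheumatoid arthritis trials, in which competing therapies differ only for the quarter of patients who progress fastest. Their COVES test adjusts for covariates by a linear regression quantile and compares the two tail averages. They proved asymptotic normality under the null hypothesis, and their simulations showed large savings over the $t$-test. Their analysis does not address how large the savings can be, or what happens without a linear quantile model.

Subsequent work has concentrated on estimation. Joint and two-step expected shortfall regressions were developed by Dimitriadis and Bayer (2019), Barendse (2020), Peng and Wang (2022) and He, Tan and Zhou (2023). Nonparametric quantiles are allowed by Olma (2021), Dorn, Guo and Kallus (2021), Kallus and Oprescu (2023) and Li, Zhang and He (2026). The root-$n$ theory in this literature rests on a first-stage estimate with error of order $n^{-1/4}$ or less. For a quantile function of smoothness $s$ in $d$ variables, this requires $s\ge d/2$. Omnibus tests for conditional distributions [Neykov, Balakrishnan and Wasserman (2021); Jain and Luedtke (2026)] measure the alternative in other distances, and their guarantees do not give the smallest detectable shortfall effect.

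This paper finds that smallest effect. A natural guess is $n^{-1/2}+n^{-4s/(4s+d)}$, the rate familiar from quadratic problems [Ingster (1987); Robins et al. (2009); Arias-Castro, Pelletier and Saligrama (2018)]. For bounded densities, the guess is correct with up to nine covariates and fails from ten onward. A treatment effect can be concentrated in a thin layer around the quantile surface, and the data do not locate that surface well enough to tell us where to look. Two further exponents result.

The closest precedent for this phenomenon is the detection of points near an unknown curve or surface [Arias-Castro, Donoho and Huo (2006); Arias-Castro, Efros and Levi (2010)]. We borrow their idea of searching over polynomial pieces. Our problem differs in that the signal has both signs and the surface, being a quantile, is partly revealed by the rest of the sample. We also use kernel two-sample statistics [Gretton et al. (2012)] and combine resolutions in the spirit of Tang and Yang (2023).

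Section 2 sets out the model. Section 3 describes the test and states the matching upper and lower bounds. Section 4 translates them into smoothness thresholds and sample sizes. Section 5 treats the choice of quantile level, and Section 6 concludes. Proofs are in the Appendix.

## 2. A primer on the covariate-adjusted effect

We observe independent copies of $(Z,D,C)$, where $Z$ is the outcome, $D\in\{0,1\}$ is the treatment indicator and $C\in[0,1]^d$ is the covariate. For $\tau\in(0,1)$, let $f_a(\cdot|c)$, $F_a(\cdot|c)$ and $q_a(c)$ be the density, distribution function and $\tau$th quantile of $Z$ given $D=a$ and $C=c$. Define

$$
\mathrm{ES}_a(c)=E\{Z\mid Z>q_a(c),D=a,C=c\},\qquad \Delta_\tau=E\{\mathrm{ES}_1(C)-\mathrm{ES}_0(C)\}.
$$

Under the linear model of He, Hsu and Hu (2010), $\Delta_\tau$ is the quantity estimated by the COVES statistic. The null hypothesis is also theirs:

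$$
H_0:\quad F_{Z|C,D=1}=F_{Z|C,D=0}.
$$

Fix $M\ge1$ and a known $\pi\in(0,1)$. For $s>0$ and $\beta\in\{0,1\}$, let $\mathcal P(\tau,s,\beta)$ be the class of distributions satisfying the following conditions.

- **(A1)** $D$ is independent of $C$, $P(D=1)=\pi$, and the density of $C$ lies between $1/M$ and $M$.
- **(A2)** $E(Z^2|D,C)\le M$ and $f_a\le M$. Moreover, $f_a(z|c)\ge1/M$ when $|z-q_a(c)|\le1/M$, and $|f_a(z|c)-f_a(z'|c)|\le M|z-z'|^\beta$.
- **(A3)** The partial derivatives of $q_0$ and $q_1$ of order less than $s$ are bounded by $M$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

The case $\beta=0$ requires no continuity of the outcome density, while $\beta=1$ is the Lipschitz condition common in later work. Only the quantile is required to be smooth in $c$.

For a fixed $\alpha\in(0,1/2)$, the *detection boundary* $\rho_n$ is the infimum of all $\rho$ with the following property. Some test based on $n$ subjects has type I error at most $\alpha$ throughout $\mathcal P\cap H_0$, and has power at least $1-\alpha$ at every member of $\mathcal P$ with $|\Delta_\tau|\ge\rho$.

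Following Rockafellar and Uryasev (2000), put $R_a(t|c)=(1-\tau)t+E\{(Z-t)_+|D=a,C=c\}$. Its derivative in $t$ is $F_a(t|c)-\tau$, so

$$
0\le R_a(t|c)-(1-\tau)\mathrm{ES}_a(c)\le \tfrac M2\{t-q_a(c)\}^2. \tag{1}
$$

Plugging in a rate-optimal quantile estimate therefore gives the standard guarantee

$$
n^{-1/2}+n^{-2s/(2s+d)} \tag{2}
$$

for estimating, and hence for detecting, $\Delta_\tau$.

For detection, (1) can be used more economically. Define the signed measure $\nu$ by

$$
\nu(g)=E\{(D-\pi)g(C,Z)\}=\pi(1-\pi)\,E\int g(C,z)\{f_1(z|C)-f_0(z|C)\}\,dz .
$$

Take $a=0$ if $\Delta_\tau\ge0$ and $a=1$ otherwise. Apply the upper bound in (1) to arm $a$ and the lower bound to the other arm. For every bounded function $v$, this gives

$$
\pi(1-\pi)(1-\tau)|\Delta_\tau|\le\big|\nu\big((z-v(c))_+\big)\big|+M\|v-q_a\|_\infty^2 . \tag{3}
$$

Under $H_0$ we have $\nu=0$. A test therefore need not estimate a good $v$. It only has to find evidence that $\nu\neq0$.

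## 3. Proposed test: multiscale COVES

Define

$$
r_I=\frac{4s}{4s+d},\qquad r_S=\frac{(2+\beta)s}{(1+2\beta)s+d},\qquad r_P=\frac{(2+\beta)(sd+5s+d)}{(d+3+4\beta)(2s+d)},
$$

and

$$
r=\min\{r_I,\ \max(r_S,r_P)\}. \tag{4}
$$

The subscripts stand for Ingster, scan and pair. We describe the test for a trial with $2n$ subjects, which affects only constants.

**Scales.** Let $h_0$ be the largest power of $1/2$ not exceeding $(\log n/n)^{1/(2s+d)}$. Put $h_l=2^{-l}h_0$ and $\delta_l=h_l^s$. Let $L$ and $J\le L$ be the smallest nonnegative integers with

$$
\delta_L^2\le n^{-r},\qquad \delta_J^{2+\beta}\le n^{-r}.
$$

A *level-$l$ cube* is a dyadic cube of side $h_l$. For a cube $Q$, let $y_Q$ be the translation and dilation taking $Q$ onto $[0,1]^d$. Let $\mathcal V_l$ consist of the functions that, on each level-$l$ cube $Q$, are polynomials in $y_Q$ of degree less than $s$ with coefficients in $\delta_l\mathbb Z\cap[-n,n]$.

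**Pilot.** Using the first $n$ subjects, let $\hat q_a$ minimize the $\tau$th check loss in arm $a$ over $\mathcal V_0$. Everything below is computed from the other $n$ subjects, once with $\hat q=\hat q_0$ and once with $\hat q=\hat q_1$. Write $e=z-\hat q(c)$, $e_i=Z_i-\hat q(C_i)$ and $W_i=D_i-\pi$.

**Shortfall statistic.** Fix a smooth function $\Phi$ with $\Phi(t)=t_+$ for $|t|\ge1$ and $\int\{\Phi(t)-t_+\}dt=0$. Put $\Phi_j(t)=\delta_j\Phi(t/\delta_j)$. The shortfall statistic, a smoothed form of COVES, *signals* if

$$
\Big|\sum_iW_i\Phi_0(e_i)\Big|>\Big\{\tfrac12\log(8/\alpha)\sum_i\Phi_0(e_i)^2\Big\}^{1/2}. \tag{5}
$$

**Grids.** A *grid* $\mathcal G$ is a collection of disjoint boxes $B\subset[0,1]^d\times\mathbb R$, each with a coordinate map $x_B:B\to[0,1]^{d+1}$. Each box lies over a cube $Q$, and its first $d$ coordinates are $y_Q(c)$. Let $w_j=K_1\delta_j$, with $K_1$ the constant of Lemma 1. We use three kinds of grids.

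1. *Column grids*, for $0\le l\le L$. The boxes are $Q\times\mathbb R$, with $Q$ of level $l$. The last coordinate is $e$ truncated to $[-w_0,w_0]$.
2. *Flat grids*, for $0\le j<J$ and $j\le l\le L$. Let $h_{jl}$ be the largest power of $1/2$ not exceeding $\min(h_l,h_0\delta_j/\delta_0)$. The boxes are $\{c\in Q,\ e\in I\}$, where $Q$ is a dyadic cube of side $h_{jl}$ and $I$ is an interval $[k\delta_j,(k+1)\delta_j)$, $k\in\mathbb Z$, that meets $[-w_0,w_0]$. The last coordinate is $e$.
3. *Curved grids*, for the same $(j,l)$ and every $v\in\mathcal V_j$. The boxes are $\{c\in Q,\ |z-v(c)|\le w_j\}$, with $Q$ of level $l$. The last coordinate is $z-v(c)$.

In each case, the last coordinate is rescaled affinely to $[0,1]$.

Let $H(x,x')=\prod_{k=1}^{d+1}\{1+\min(x_k,x'_k)\}/2$. Write $X_i=(C_i,Z_i)$, let $n_B$ count the $X_i$ in $B$, and put

$$
U=\sum_{B\in\mathcal G}\ \sum_{\substack{i\ne i'\\ X_i,X_{i'}\in B}}W_iW_{i'}H\{x_B(X_i),x_B(X_{i'})\}.
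$$

The grid signals if

$$
U>K_0\Big[\Big\{t\sum_Bn_B(n_B-1)\Big\}^{1/2}+t\max_Bn_B\Big], \tag{6}
$$

where $K_0$ is the absolute constant in (7) below. We take $t=t_*=\log\{24(L+1)^2/\alpha\}$ for column and flat grids, and $t=t_*+\log|\mathcal V_j|$ for curved grids. The test rejects $H_0$ if the shortfall statistic or any grid signals.

**Theorem 3.1.** *Let $n\ge3$ and $n^{-3}\le\alpha<1/2$.*

*(a) The test has type I error at most $\alpha$ whenever $D$ is independent of $(C,Z)$ and $P(D=1)=\pi$.*

*(b) For each $\theta>0$ there is a constant $K$, not depending on $n$ or $\alpha$, such that for $n\ge K$ the test has power at least $1-\theta$ at every member of $\mathcal P(\tau,s,\beta)$ with*

$$
|\Delta_\tau|\ge K\big[\{\log(1/\alpha)/n\}^{1/2}+n^{-r}(\log n)^K\big].
$$

Our main result is that no test does better.

**Theorem 3.2.** *Let $d\ge1$, $s>0$, $\beta\in\{0,1\}$ and $\alpha\in(0,1/2)$, and suppose that $M$ exceeds a constant depending only on $\tau$. There is a constant $K$ such that, for $n\ge K$,*

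$$
K^{-1}\{n^{-1/2}+n^{-r}(\log n)^{-K}\}\ \le\ \rho_n\ \le\ K\{n^{-1/2}+n^{-r}(\log n)^{K}\}.
$$

For fixed $s$ and $d$, the test requires only polynomially many arithmetic operations. The choice of $v\in\mathcal V_j$ separates over level-$j$ cubes, with polynomially many options on each. Dynamic programming over these cubes then maximizes $U$ for each possible value of the two integers $\sum n_B(n_B-1)$ and $\max n_B$ in (6).

## 4. Sample size comparisons

### 4.1. When the parametric rate is possible

**Corollary 4.1.** *Let $s_*=d/4$ if $\beta=1$. If $\beta=0$, let*

$$
s_*=\begin{cases}d/4,& d\le9,\\[2pt] \dfrac{d(d-1)}{2d+14},&9\le d\le17,\\[6pt] d/3,&d\ge17.\end{cases}
$$

*Under the conditions of Theorem 3.2, $\rho_n\asymp n^{-1/2}$ if $s>s_*$. If $s=s_*$, the same holds up to logarithmic factors. If $s<s_*$, then $\rho_n$ exceeds $n^{-1/2}$ by a positive power of $n$.*

To verify this, write $\kappa=d/s$. Then $r_I>1/2$ exactly when $\kappa<4$, and $r_S>1/2$ exactly when $\kappa<3$. For $\beta=0$, we have $r_P>1/2$ exactly when $(d-1)\kappa<2d+14$. The same statements hold with weak inequalities. For $\beta=1$, we have $r_P>1/2$ whenever $\kappa\le4$.

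The threshold is always below the value $d/2$ required by (2). Table 1 compares the resulting sample sizes.

**Table 1.** *Exponent $\gamma$ such that an effect $\Delta_\tau$ is detected with about $|\Delta_\tau|^{-\gamma}$ subjects, ignoring logarithms*

| $d$ | $s$ | Guarantee (2) | Optimal, $\beta=0$ | Optimal, $\beta=1$ | Exponent determining $r$ for $\beta=0$ |
|---|---|---|---|---|---|
| 4 | 1 | 3 | 2 | 2 | $r_I$ |
| 8 | 2 | 3 | 2 | 2 | $r_I$ |
| 12 | 3 | 3 | 2.14 | 2 | $r_P$ |
| 20 | 2 | 6 | 3.94 | 3.5 | $r_P$ |
| 40 | 10 | 3 | 2.5 | 2 | $r_S$ |
| 60 | 5 | 7 | 5.73 | 4.06 | $r_P$ |

### 4.2. Where the three exponents come from

The following informal account may help in reading the proofs. The exponent $r_I$ arises when the treatment moves the quantile up and down on many small cubes.

For the other two exponents, let $f_1-f_0$ have height $b^\beta$ on a layer of thickness $b$ around the quantile surface. The effect is then of order $b^{2+\beta}$. There are two ways to find the layer.

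- One can scan over all surfaces. This succeeds when the information $nb^{1+2\beta}$ exceeds the entropy $b^{-d/s}$, which gives $r_S$. For $\beta=0$, this balance also gives the boundary-fragment rate of Korostelev and Tsybakov (1993).
- One can examine pairs of subjects so close together that the pilot's error in slope is harmless. This gives $r_P$.

The lower bound shows that larger clusters of subjects add nothing until the full scan succeeds.

Smoothness of the outcome density postpones these regimes but does not remove them. Direct calculation shows that $\min(r,1/2)=\min(r_I,1/2)$ holds for all $s$ exactly when $d\le9$ for $\beta=0$, and exactly when $d\le47$ for $\beta=1$.

## 5. The choice of quantile level

The level $\tau$ at which a treatment acts is rarely known in advance, and neither is $s$. Not knowing them costs only logarithmic factors.

**Theorem 5.1.** *Fix $M$, $\pi$, $\alpha$, $\theta>0$ and compact intervals $\mathcal T\subset(0,1)$ and $\mathcal S\subset(0,\infty)$. There are a single test of level $\alpha$ and a constant $K$ with the following property for $n\ge K$. The power is at least $1-\theta$ at every distribution that, for some $\tau\in\mathcal T$, $s\in\mathcal S$ and $\beta\in\{0,1\}$, belongs to $\mathcal P(\tau,s,\beta)$ and satisfies*

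$$
|\Delta_\tau|\ge n^{-\min(r,1/2)}(\log n)^K .
$$

The test is a Bonferroni combination of the tests of Section 3.

## 6. Conclusions

The sample size needed to detect an effect on the covariate-adjusted expected shortfall is governed by the exponent (4). Root-$n$ detection needs between one half and two thirds of the smoothness required by the plug-in guarantee. The lower bound also applies to the tail alternatives that motivated COVES. For any fixed $\tau'<\tau$ and sufficiently large $M$, our alternatives can be chosen so that the two conditional distributions agree below their $\tau'$th quantile.

The results concern the hypothesis of equal conditional distributions. They do not give confidence intervals for $\Delta_\tau$, or tests of the weaker hypothesis $\Delta_\tau=0$. We have not determined the logarithmic factors for $s\le s_*$, or treated $0<\beta<1$. The thresholds in (6) were chosen for the proofs and would be conservative in a small trial.

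## Appendix: Proofs

Throughout, $\kappa=d/s$, and $K$ denotes constants that do not depend on $n$ or on the distribution. We write $x\lesssim y$ for $x\le Ky$, and $x\preceq y$ for $x\le K(\log n)^Ky$. Except in the proof of Theorem 3.1(a), $n$ is taken sufficiently large.

### A.1. Upper bound

Fix an arm $a$, and write $q=q_a$ and $\hat q=\hat q_a$. Rounding the coefficients of local Taylor polynomials gives $v_l\in\mathcal V_l$ with $\|v_l-q\|_\infty\lesssim\delta_l$. The first lemma is a discretized version of standard local polynomial quantile estimation [Chaudhuri (1991)].

**Lemma 1.** *There is a constant $K_1$ such that, with probability at least $1-1/n$, for all $l\ge j\ge0$,*

$$
\|v_l-\hat q\|_\infty\le(K_1-1)\delta_0,\qquad \|v_l-v_j\|_\infty\le(K_1-1)\delta_j .
$$

*The same holds if $\hat q$ is computed at a quantile level within $1/n$ of $\tau$.*

*Proof.* It suffices to show that $\|\hat q-v_0\|_\infty\lesssim\delta_0$. The minimization separates over level-0 cubes. Fix such a cube $Q$ and a candidate polynomial $v$ on it, with $x=\sup_Q|v-v_0|\ge K'\delta_0$. Let $Y$ be the check loss of $v$ minus that of $v_0$, multiplied by $I(D=a,C\in Q)$. Then $|Y|\le x$ and $EY^2\lesssim h_0^dx^2$.

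By (A2), the conditional excess check loss at $t$ lies between constant multiples of $\min\{(t-q)^2,|t-q|\}$ and $(t-q)^2$. A polynomial of bounded degree exceeds half its maximum modulus on a fixed fraction of $Q$. For large $K'$, it follows that

$$
EY\gtrsim h_0^d\,x\min(x,1).
$$

Changing the quantile level by at most $1/n$ changes $EY$ by $O(h_0^dx/n)$, which preserves this bound.

By Bernstein's inequality, $v$ has empirical loss no greater than that of $v_0$ with probability at most $\exp\{-K^{-1}nh_0^d\min(x,1)^2\}$. We have $nh_0^d\delta_0^2\asymp\log n$, and there are at most $n^K$ pairs $(Q,v)$. A union bound with $K'$ large completes the proof. ∎

In the power calculations we condition on a pilot sample for which these inequalities hold. Call a function $g$ *$(\delta,N)$-adapted* to a grid if it vanishes outside the union of $N$ of the boxes and, on each box, equals $g_B\circ x_B$ with $\|g_B\|_{C^{d+1}}\lesssim\delta$.

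**Lemma 2.** *Suppose that a grid has $|\mathcal G|\le n^K$ boxes, each of probability at most $p$, and that $1\le t\preceq|\mathcal G|$. Let $g$ be $(\delta,N)$-adapted to it, and put*

$$
\mathcal R=\delta^2N\{(t|\mathcal G|)^{1/2}p/n+t/n^2\}.
$$

*If $\nu(g)^2\ge(\log n)^{K'}\mathcal R$ for a sufficiently large constant $K'$, then the grid signals with probability $1-O(1/\log n)$.*

*Proof.* Let $\mathcal E_B=\iint_{B\times B}H\{x_B(X),x_B(X')\}\,d\nu(X)\,d\nu(X')$ and $\mathcal E=\sum_B\mathcal E_B$. With $S$ running over the subsets of coordinates,

$$
g_B(x)=\sum_S\int_{[0,1]^S}\partial_Sg_B(y_S,0)\,I(y_S\le x_S)\,dy_S,
$$

$$
2^{d+1}H(x,x')=\sum_S\int_{[0,1]^S}I(y_S\le x_S)\,I(y_S\le x'_S)\,dy_S .
$$

As in Zaremba (1968), the Cauchy–Schwarz inequality gives $|\nu(gI_B)|\lesssim\delta\mathcal E_B^{1/2}$. Hence $\nu(g)^2\lesssim\delta^2N\mathcal E$.

The kernel $H$ is positive semidefinite and bounded by one. So the conditional mean of a summand of $U$, given one of its two observations, has square at most $\mathcal E_B$ when that observation lies in $B$. Hoeffding's variance formula gives

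$$
EU=n(n-1)\mathcal E,\qquad \operatorname{var}U\le4n^3p\,\mathcal E+2n^2|\mathcal G|p^2 .
$$

By the inequalities of Chebyshev, Markov and Chernoff, the following hold with probability $1-O(1/\log n)$:

$$
U\ge n^2\mathcal E/2-K(\log n)\,np|\mathcal G|^{1/2},
$$

$$
\sum_Bn_B(n_B-1)\le n^2|\mathcal G|p^2\log n,\qquad \max_Bn_B\lesssim np+\log n .
$$

Since $t\preceq(t|\mathcal G|)^{1/2}$, the right side of (6) is then $\preceq(t|\mathcal G|)^{1/2}np+t$. Thus (6) holds once $n^2\mathcal E$ exceeds this quantity by a suitable power of $\log n$. ∎

Put $\Psi_j=\Phi_{j+1}-\Phi_j$. Then $\Psi_j(t)=\delta_j\Psi(t/\delta_j)$ for a fixed smooth function $\Psi$ supported in $[-1,1]$. With $v_{-1}=\hat q$, define

$$
\begin{aligned}
g_l&=\Phi_0(z-v_l)-\Phi_0(z-v_{l-1}),&&0\le l\le L,\\
g_{jj}&=\Psi_j(z-v_j),&&0\le j<J,\\
g_{jl}&=\Psi_j(z-v_l)-\Psi_j(z-v_{l-1}),&&0\le j<J,\ j<l\le L .
\end{aligned}
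$$

**Lemma 3.** *The function $g_l$ is $(\delta_l,h_l^{-d})$-adapted to the $l$th column grid. The function $g_{jl}$ is $(\delta_l,Kh_{jl}^{-d})$-adapted to the flat grid $(j,l)$, and $(\delta_l,h_l^{-d})$-adapted to the curved grid $(j,l,v_j)$.*

*Proof.* By Lemma 1, the flat and curved grids cover the support of $g_{jl}$. Also, $g_l$ does not depend on $e$ within either of the regions $e\ge w_0$ and $e\le-w_0$, so it is a function of the column coordinates.

In the coordinates $(y,t)$ of a box, with $j=0$ for columns, we can write

$$
(z-v_l)/\delta_j=K't-P(y),
$$

where $K'$ is bounded and $P$ is a polynomial of degree less than $s$. We claim that $P$ has bounded oscillation. For columns and curved boxes, this is Lemma 1.

For flat boxes, since $\|v_l-q\|_\infty\lesssim\delta_j$, it suffices to show that $q-\hat q$ oscillates by $O(\delta_j)$ on a cube of side $h_{jl}$. If $s\le1$, then $\hat q$ is constant there and the oscillation is $O(h_l^s)$. If $s>1$, let $P_0$ be the Taylor polynomial of $q$ on the surrounding level-0 cube. The gradient of $q-P_0$ is $O(\delta_0/h_0)$. So is the gradient of the polynomial $P_0-\hat q$, whose supremum on that cube is $O(\delta_0)$. Since $h_{jl}\le h_0\delta_j/\delta_0$, the claim follows. It also shows that the support of $g_{jl}$ meets only $O(1)$ flat boxes over each cube.

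All derivatives of $P$ of positive order are therefore bounded, which settles the case of $g_{jj}$. In the other cases, let $\tilde P$ be the polynomial corresponding to $v_{l-1}$. Then $P-\tilde P$ and all its derivatives are $O(\delta_l/\delta_j)$, and

$$
g_{jl}=\delta_j(\tilde P-P)\int_0^1\Psi'\{K't-\tilde P-u(P-\tilde P)\}\,du .
$$

Differentiating gives the required bounds. The same formula with $\Phi'$ in place of $\Psi'$ applies to $g_l$. ∎

**Proof of Theorem 3.1(a).** Condition on the pilot sample and on all the $X_i$. The $W_i$ are then independent and centered, and each takes values in an interval of length one. By Hoeffding's inequality, (5) has probability at most $\alpha/4$ for each pilot.

The Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives an absolute constant $K_0$ such that, for every matrix $A$ with zero diagonal and every $t>0$,

$$
P\{|W^{\mathsf T}AW|>K_0(t^{1/2}\|A\|_F+t\|A\|_{\rm op})\}\le2e^{-t}. \tag{7}
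$$

The matrix of $U$ is block diagonal with entries in $[0,1]$. Hence $\|A\|_F^2\le\sum n_B(n_B-1)$ and $\|A\|_{\rm op}\le\max n_B$.

Count the curved grids with the same $(j,l)$ as one family, and every other grid as a family by itself. There are at most $6(L+1)^2$ families over the two pilots, and each signals with probability at most $2e^{-t_*}$. Their total contribution is at most $\alpha/2$. ∎

**Proof of Theorem 3.1(b).** Choose the arm $a$ as in (3). Telescoping gives

$$
\Phi_J(z-v_L)=\Phi_0(e)+\sum_lg_l+\sum_{j,l}g_{jl}.
$$

The function $t_+-\Phi_J(t)$ is $O(\delta_J)$, is supported in $[-\delta_J,\delta_J]$ and has integral zero. By (A2), its value at $t=z-v_L(c)$ has $\nu$-integral $O(\delta_J^{2+\beta})$. Taking $v=v_L$ in (3), we obtain

$$
|\Delta_\tau|\lesssim|\nu(\Phi_0(e))|+\sum_l|\nu(g_l)|+\sum_{j,l}|\nu(g_{jl})|+n^{-r}. \tag{8}
$$

We show that each $g_l$ and $g_{jl}$ is adapted to a grid for which

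$$
\mathcal R\preceq\bar\rho^{\,2}:=n^{-2r}+n^{-1-\eta_0}, \tag{9}
$$

where $\eta_0>0$ depends only on $\kappa$.

Write $\varepsilon=\delta_0$, $\delta=\delta_L$ and $b=\delta_J$. Then $\varepsilon^{2+\kappa}\asymp\log n/n$. Both $r_I$ and $r_S$ exceed $2/(2+\kappa)$, so $\delta^2\asymp n^{-r}$. If $J\ge1$, then also $b^{2+\beta}\asymp n^{-r}$. If $J=0$, there are no terms $g_{jl}$. The joint density of $(C,Z)$ is at most $M^2$, which bounds the box probabilities below.

*Column grids.* Here $N=|\mathcal G|=h_l^{-d}$, $p\lesssim h_l^d$ and $t\preceq1$. Thus

$$
\mathcal R\preceq\delta_l^2(y+y^2),\qquad y=\delta_l^{-\kappa/2}/n .
$$

Since $r\le r_I$, we have $y\le\delta^{-\kappa/2}/n\lesssim\delta^2\le1$. Therefore

$$
\delta_l^2(y+y^2)\lesssim\delta_l^{2-\kappa/2}/n\preceq\bar\rho^{\,2}. \tag{10}
$$

Indeed, the middle expression is at most $\delta^{2-\kappa/2}/n\lesssim\delta^4$ if $\kappa\ge4$, and at most $\varepsilon^{2-\kappa/2}/n$ if $\kappa<4$.

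*Flat grids, when $r\le r_P$.* Here $N\lesssim h_{jl}^{-d}$, $|\mathcal G|\asymp(\varepsilon/\delta_j)h_{jl}^{-d}$, $p\lesssim\delta_jh_{jl}^d$ and $t\preceq1$. Thus

$$
\mathcal R\preceq\delta_l^2\{(\varepsilon\delta_j)^{1/2}y+y^2\},\qquad y=h_{jl}^{-d/2}/n .
$$

If $h_{jl}=h_l$, this is covered by (10). Otherwise $y\asymp\varepsilon^{(d-\kappa)/2}\delta_j^{-d/2}/n$. After bounding $\delta_l$ by $\delta_j$, we have a sum of two powers of $\delta_j$. Its maximum over $[b,\varepsilon]$ is attained at an endpoint.

The endpoint $\delta_j=\varepsilon$ is covered by (10) with $l=0$. For the endpoint $\delta_j=b$, the inequality $r\le r_P$ gives

$$
\varepsilon^{(d+1-\kappa)/2}/n\ \preceq\ n^{-(d+5+\kappa)/(4+2\kappa)}\ \lesssim\ b^{(d+3+4\beta)/2}.
$$

Hence $(\varepsilon b)^{1/2}y\preceq b^{2+2\beta}$, and so $y\preceq b^{1+2\beta}$. It follows that $\mathcal R\preceq b^{4+2\beta}\le n^{-2r}$.

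*Curved grids, when $r>r_P$.* In this case $r\le r_S$. Moreover $\beta=0$, because for $\beta=1$ the difference $r_P-r_S$ has the sign of $d+1+\kappa+\kappa^2>0$. Here $N=|\mathcal G|=h_l^{-d}$, $p\lesssim\delta_jh_l^d$ and $t\preceq h_j^{-d}$. Thus

$$
\mathcal R\preceq\delta_l^2(\delta_jy+y^2),\qquad y=(\delta_j\delta_l)^{-\kappa/2}/n .
$$

Since $r\le r_S$, we have $y\le\delta^{-\kappa}/n\lesssim\delta\le\delta_j$. Therefore

$$
\mathcal R\preceq\delta_j^{1-\kappa/2}\delta_l^{2-\kappa/2}/n .
$$

For $\kappa\le2$, this is covered by (10). For $\kappa>2$, it is at most $\delta_l^{3-\kappa}/n$. The latter is at most $\delta^{3-\kappa}/n\lesssim\delta^4$ if $\kappa\ge3$, and at most $\varepsilon^{3-\kappa}/n$ if $\kappa<3$. This proves (9).

There are $O(\log^2n)$ terms in (8), and any power of $\log n$ times $n^{-(1+\eta_0)/2}$ is $o(n^{-1/2})$. So, for large $K$, the assumed lower bound on $|\Delta_\tau|$ forces one of two cases.

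In the first case, some $g_l$ or $g_{jl}$ meets the condition of Lemma 2, and its grid signals with probability $1-O(1/\log n)$.

In the second case, $|\nu(\Phi_0(e))|$ exceeds an arbitrarily large multiple of $\{\log(8/\alpha)/n\}^{1/2}$. Since $E\Phi_0(e_i)^2\lesssim1$, the inequalities of Chebyshev and Markov show that (5) holds with probability at least $1-\theta/2$. Adding the failure probability in Lemma 1 completes the proof. ∎

**Proof of Theorem 5.1.** Take meshes of width at most $1/n$ in $\mathcal T$ and $\mathcal S$, including their endpoints. Run the test for each mesh point and each $\beta$, dividing $\alpha$ equally among the $O(n^2)$ tests.

Given the true $(\tau,s)$, choose mesh values $\tau'$ and $s'\le s$ within $1/n$ of them. Condition (A3) at $s$ implies (A3) at $s'$, with $M$ multiplied by a fixed constant, and we tune the tests to this larger value. Since $r$ is Lipschitz on $\mathcal S$, replacing $s$ by $s'$ changes $n^{-r}$ by a bounded factor. The quantile level enters the test only through the pilot, and Lemma 1 allows the use of $\tau'$.

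Finally, take $\eta_0=0$ in (9). All constants in the preceding proof are then uniform over $\mathcal T\times\mathcal S$, and the conclusion follows. ∎

### A.2. Lower bound

The upper bound in Theorem 3.2 follows from Theorem 3.1. For the lower bound, we construct mixtures of null and of alternative distributions whose sample laws are at total variation distance less than $1-2\alpha$.

Let $C$ be uniform. Fix a small $\lambda>0$ and a smooth, compactly supported density $f_*$ that equals one on $[-3\lambda,3\lambda]$ and has $\tau$th quantile zero. Choose smooth odd functions $\phi_1$ and $\phi_2$, supported in $\{\lambda<|z|<2\lambda\}$ and $\{2\lambda<|z|<3\lambda\}$ respectively, such that

$$
\int_0^\infty\phi_1=\int_0^\infty\phi_2=1,\qquad\int_0^\infty z\phi_1(z)\,dz=0 .
$$

For small functions $v$ and $u$, the density

$$
f_{v,u}(z|c)=f_*(z)+v(c)\phi_1(z)+u(c)\phi_2(z)
$$

has distribution function $\tau+z-v(c)-u(c)$ on $[-\lambda,\lambda]$. Its $\tau$th quantile is therefore $v+u$.

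Put $m=\lceil\log n\rceil$ and $\gamma=m^{-\lceil s\rceil-2}$. Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported inside $(0,1)^d$, and equal to one on $[1/m,1-1/m]^d$, with derivatives of order $k$ bounded by $O(m^k)$. Consider a sum, over disjoint cubes $Q$ of side $h$, of functions $\gamma h^sP_Q(y_Q)\zeta(y_Q)$, where the $P_Q$ are affine with bounded coefficients. By scaling, its Hölder norm of order $s$ is $O(m^{-2})$. Each quantile function below is a sum of $O(m)$ such sums, so (A3) holds. Condition (A2) holds once $M$ exceeds a constant determined by $f_*$ and $\lambda$.

**The term $n^{-1/2}$.** Take $f_0=f_*$ and $f_1=f_*+tn^{-1/2}\phi_3$. Here $\phi_3$ is smooth and supported in $(\lambda,2\lambda)$, with $\int\phi_3=0$ and $\int z\phi_3=1$. Then $\Delta_\tau=tn^{-1/2}/(1-\tau)$. The chi-square divergence from the null sample law is at most $e^{Kt^2}-1$, so a small constant $t$ suffices.

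**The exponent $r_I$.** We use Ingster's construction. Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{2/(4s+d)}\rceil$. Let $\sigma=\gamma h^s\sum_Q\xi_Q\zeta(y_Q)$, with independent uniform signs $\xi_Q$. Take $f_0=f_*$ and $f_1=f_{\sigma,0}$.

Then $R_1(0|c)=R_0(0|c)$ and $R_1(\sigma(c)|c)-R_1(0|c)=-\sigma(c)^2/2$. Hence $|\Delta_\tau|\asymp\gamma^2h^{2s}\asymp\gamma^2n^{-r_I}$. Relative to the null $f_0=f_1=f_*$, the likelihood ratio of the mixture has second moment at most

$$
\cosh(Kn\gamma^2h^{2s+d})^{h^{-d}}\le\exp(K\gamma^4n^2h^{4s+d})\to1 .
$$

**The exponent $\max(r_S,r_P)$.** Put $\eta=\max(r_S,r_P)/(2+\beta)$, so that

$$
\eta\ge\frac1{1+2\beta+\kappa},\qquad \eta(d+3+4\beta)\ge2+\frac{d+1-\kappa}{2+\kappa}. \tag{11}
$$

We may assume that $\eta(2+\kappa)>1$. This fails only when $\beta=1$ and $\kappa\le2$. In that case $r_P>1/2$, and the term $n^{-1/2}$ dominates.

*Step 1: A random surface.* We now redefine the scales. Let $h_0=1/\lceil n^{1/(2s+d)}\rceil$ and $h_l=m^{-l}h_0$. Let $L$ be the least integer with $h_L^s\le n^{-\eta}m^{-d-2}$, and write $h=h_L$ and $b=\gamma h^s$. Then $1\le L=o(m)$ and $n^{-\eta}\preceq b$.

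The $h_0^{-d}$ cubes of side $h_0$ that partition $[0,1]^d$ are the *roots*. The *children* of a level-$l$ cube are those of its $m^d$ subcubes of side $h_{l+1}$ that do not touch its boundary. The level-$L$ descendants of the roots are the *leaves*. Their total volume is $(1-2/m)^{dL}\to1$.

Give each cube $Q$ of level $l<L$ in this forest an independent vector $A_Q$, uniform on $[0,1]^{d+1}$, and put

$$
v=\sum_{l<L}\ \sum_{Q\text{ of level }l}\gamma h_l^s\,\{A_Q\cdot(1,y_Q)\}\,\zeta(y_Q).
$$

On a leaf, the cutoff of every ancestor equals one, so $v$ is affine there. Also $\|v\|_\infty\le h_0^s$.

*Step 2: The two mixtures.* Let $k$ be a large fixed integer, chosen in Step 3. For $T=i2^{-k}$ with $0\le i<2^k$, let $\xi(T)$ be $-1$ raised to the sum of the binary digits of $i$. The polynomial $\prod_{j<k}(1-x^{2^j})$ has a zero of order $k$ at $x=1$. For uniformly distributed $T$, this gives Prouhet's identity

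$$
E\{\xi(T)T^j\}=0,\qquad 0\le j<k . \tag{12}
$$

Give each leaf an independent copy $T_Q$, and put $\xi_Q=\xi(T_Q)$ and $u=b\sum_QT_Q\zeta(y_Q)$.

Choose a smooth, compactly supported $\Xi$ such that $\Xi(T)=\xi(T)$ and $\Xi'(T)=0$ at all $2^k$ values of $T$, and $\int t^j\Xi(t)\,dt=0$ for $0\le j\le d$. The moment conditions can be arranged by modifying $\Xi$ away from $[0,1]$. With $\psi=\Xi''$ and $Y_0=[1/4,3/4]^d$, define

$$
g(c,z)=\gamma b^\beta\sum_{\text{leaves }Q}\xi_Q\,I\{y_Q(c)\in Y_0\}\,\psi\Big(\frac{z-v(c)}b\Big).
$$

Under the null, both arms have density $f_{v,u}$. Under the alternative, $f_0=f_{v,u}$ and $f_1=f_{v,u}+g$. The perturbation $g$ is supported in $|z|\le\lambda$ and integrates to zero in $z$. Its supremum and its $\beta$-Hölder constant in $z$ are $O(\gamma)$, so (A2) holds.

Where $y_Q(c)\in Y_0$, we have $q_0=v+bT_Q$ and

$$
\int_{-\infty}^{q_0}g\,dz=\gamma b^{1+\beta}\xi_Q\Xi'(T_Q)=0,\qquad
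\int(z-q_0)_+\,g\,dz=\gamma b^{2+\beta}\xi_Q\Xi(T_Q)=\gamma b^{2+\beta}.
$$

Thus $q_1=q_0$, and every alternative has $\Delta_\tau\asymp\gamma b^{2+\beta}$. This is $n^{-\max(r_S,r_P)}$ up to logarithmic factors. It remains to show that the two mixtures are indistinguishable.

*Step 3: Removing information about the signs.* We may give the statistician a Poisson number of observations with mean $2n$, since that number is at least $n$ with probability tending to one. Split the sample into three parts $\mathcal X_0,\mathcal X_1,\mathcal X_2$, according to whether $|Z|\le\lambda$, $\lambda<|Z|\le2\lambda$ or $|Z|>2\lambda$.

Given the parameters, the three parts are independent. The law of $\mathcal X_1$ depends only on $v$, and that of $\mathcal X_2$ only on $(T_Q)$. Neither depends on the hypothesis. Under the null, $\mathcal X_0$ has a fixed law. Under the alternative, its law depends only on $v$ and $(\xi_Q)$.

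Restrict $\mathcal X_2$ to one leaf. Let $\Lambda_T$ be its likelihood ratio relative to $u=0$, and let $E_0$ denote expectation under $u=0$. The Poisson exponential formula gives $E_0\Lambda_T\Lambda_{T'}=e^{\vartheta TT'}$, where

$$
\vartheta\lesssim nb^2h^d\le n^{1-\eta(2+\kappa)} .
$$

Let $P_\pm$ be the laws of this restriction given $\xi_Q=\pm1$. By (12),

$$
\|P_+-P_-\|_1^2\le4E_0\big[E_T\{\xi(T)\Lambda_T\}\big]^2=4\sum_{j\ge k}\frac{\vartheta^j}{j!}\big[E\{\xi(T)T^j\}\big]^2\lesssim\vartheta^k .
$$

Since $\vartheta$ is bounded by a negative power of $n$, we can fix $k$ so that $h^{-d}\vartheta^{k/2}\to0$. Summing over the leaves shows that the joint law of $(\xi_Q)$ and $\mathcal X_2$ is within $o(1)$, in total variation, of the product of its marginals.

Under both hypotheses, therefore, $\mathcal X_2$ has the same law and is independent of $(\mathcal X_0,\mathcal X_1)$ up to an error $o(1)$. We may discard it.

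*Step 4: The second moment.* Let $\mathcal L$ be the likelihood ratio of the two mixtures for $(\mathcal X_0,\mathcal X_1)$. It is the average of $\prod\{1+g(X_i)\}$ over the signs and over the posterior law of $v$ given $\mathcal X_1$. The product runs over the treated subjects in $\mathcal X_0$. Under the null,

$$
E\mathcal L^2=E\exp\Big(2n\pi\iint gg'\Big).
$$

Here $g$ and $g'$ are built from independent sets of uniform signs, and from two surfaces $v,v'$ drawn independently from the posterior.

On a leaf $Q$, write $(v-v')/b=G_Q\cdot(1,y_Q)$ with $G_Q\in\mathbb R^{d+1}$. Define

$$
\Gamma(t)=\int\psi(z)\psi(z+t)\,dz,\qquad \omega(G)=\int_{Y_0}\Gamma\{G\cdot(1,y)\}\,dy,\qquad x=2n\pi\gamma^2b^{1+2\beta}h^d .
$$

The exponent above equals $x\sum_Q\xi_Q\xi'_Q\,\omega(G_Q)$. For any cube $Q$ in the forest, put

$$
S_Q=\frac{x^2}2\sum_{\text{leaves }Q'\subset Q}\omega(G_{Q'})^2 .
$$

Average over the signs, using $\cosh t\le e^{t^2/2}$. The priors and the Poisson samples over different roots are independent, so

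$$
E\mathcal L^2\le\prod_{\text{roots }Q}Ee^{S_Q}. \tag{13}
$$

We next replace the posterior by the prior. On one root, let $\Lambda_v$ be the likelihood ratio of $\mathcal X_1$ relative to $v=0$, let $\bar\Lambda$ be its prior mean, and let $E_0$ now refer to $v=0$. The pair $(v,v')$ has density $E_0(\Lambda_v\Lambda_{v'}/\bar\Lambda)$ with respect to the product of two priors. By Jensen's inequality, $1/\bar\Lambda$ is at most the prior mean of $1/\Lambda_{v''}$. The density is therefore at most

$$
\sup_{v''}\exp\Big[2n\iint\Big\{\frac{(1+v\phi_1)(1+v'\phi_1)}{1+v''\phi_1}-1\Big\}\Big]\le\exp(Knh_0^{2s+d})\le K .
$$

The integral is over that root, and its linear terms vanish because $\int\phi_1=0$. Write $E^*$ for expectation under the product prior. Since $e^{S_Q}-1\ge0$,

$$
Ee^{S_Q}\le1+K\,E^*(e^{S_Q}-1). \tag{14}
$$

*Step 5: Induction over the forest.* The function $\omega$ is bounded. It is also square integrable on $\mathbb R^{d+1}$. To see this, apply Plancherel's identity first in the intercept and then in the slope, which gives

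$$
\int\omega(G)^2\,dG=K\int|\hat\psi(t)|^4|t|^{-d}\,dt .
$$

The right side is finite because of the vanishing moments of $\Xi$.

Let $Q$ have level $l<L$, and let $Q'\subset Q$ be a leaf. With all other coefficients fixed, the map $A_Q\mapsto G_{Q'}$ is affine and triangular. It multiplies the intercept by $(h_l/h)^s$ and each of the $d$ slopes by $(h_l/h)^{s-1}$. So $G_{Q'}$ has conditional density at most $(h_l/h)^{d-s(d+1)}$.

Let $E^*_Q$ denote expectation conditional on the coefficients, in both $v$ and $v'$, of the strict ancestors of $Q$. There are at most $(h_l/h)^d$ leaves in $Q$. Hence

$$
E_Q^*S_Q\le\mu_l:=Kx^2(h_l/h)^{2d-s(d+1)} .
$$

For a leaf, $S_Q\le\mu_L$ because $\omega$ is bounded.

By (11) and the choice of $h$,

$$
\mu_L\lesssim\{n(h^s)^{1+2\beta+\kappa}\}^2\le m^{-d-2},
$$

$$
h_0^{-d}\mu_0\lesssim n^2(h^s)^{d+3+4\beta}(h_0^s)^{\kappa-d-1}\lesssim m^{-d-2}. \tag{15}
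$$

The sequence $\mu_l$ is monotone in $l$, so $m^d\sum_l\mu_l\to0$.

Define $c_L=e^{\mu_L}$ and $c_l=c_{l+1}\exp(2m^d\mu_{l+1})$. For large $n$, all $c_l\le2$. We claim that every cube $Q$ of level $l$ satisfies

$$
E_Q^*e^{S_Q}\le1+c_l\,E_Q^*S_Q . \tag{16}
$$

For a leaf, this follows from $e^t\le1+te^t$. Suppose it holds at level $l+1$. Given the coefficients of $Q$ and its ancestors, the variables $S_{Q'}$ of the children $Q'$ of $Q$ are independent. Put

$$
V=\sum_{Q'}E^*_{Q'}S_{Q'}\le m^d\mu_{l+1}.
$$

The conditional mean of $e^{S_Q}$ is then at most

$$
\prod_{Q'}(1+c_{l+1}E^*_{Q'}S_{Q'})\le e^{c_{l+1}V}\le1+c_lV .
$$

Averaging over the coefficients of $Q$ proves (16).

At a root, (16) gives $E^*(e^{S_Q}-1)\le2\mu_0$. Combining (13), (14) and (15),

$$
E\mathcal L^2\le\exp(Kh_0^{-d}\mu_0)\to1 .
$$

The total variation distance between the two mixtures therefore tends to zero. Together, the three constructions prove the lower bound in Theorem 3.2. ∎
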